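# Numberings Optimal for Learning Relative to Every Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A numbering of all r.e. sets is optimal for a learning criterion if every learnable class can be learnt with it as hypothesis space. This paper studies the numberings which remain optimal whatever oracle the learners are given. For explanatory learning from text, these are exactly the numberings into which the standard grammars can be translated in the limit, except for the grammars of finitely many languages. Equivalently, they are effectively optimal apart from finitely many languages. The same holds for vacillatory learning, with upper bounds in place of grammars. Both results are special cases of a theorem which compares two hypothesis spaces, and one fixed oracle suffices to test all such comparisons. Relative to this oracle, the explanatory learning power of a Friedberg numbering determines the numbering up to a limit-recursive permutation. Finite and confident learning admit no characterization of this kind: optimality relative to every oracle is $\Pi^1_1$-complete for the first and $\Pi^1_1$-hard for the second.

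## 1 Introduction

In Gold's model of learning [10], a machine reads the elements of an unknown recursively enumerable (r.e.) language and keeps proposing grammars for it. The machine learns the language explanatorily if its proposals settle on one correct grammar. It learns a class if it learns every member. A finite learner is allowed only one proposal, a vacillatory learner may alternate between finitely many correct grammars, and a behaviourally correct learner may use infinitely many. A confident learner is an explanatory learner which settles on some grammar whatever data it reads.

The grammars are indices in a numbering, the hypothesis space, and the choice of this numbering matters. Every explanatorily learnable class can be learnt in some one-one numbering, but no one-one numbering serves all of these classes. This was shown for functions by Freivalds, Kinber and Wiehagen [8] and for languages by Jain and Stephan [13].

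Jain and Stephan [14] therefore asked which numberings are *optimal*, that is, serve all learnable classes. They answered the question for finite, explanatory and vacillatory learning under the further demand that the new learner be computable from the old one. For example, the numberings which are *effectively optimal* for explanatory learning are those into which the standard grammars can be translated in the limit. Without this demand they obtained separations, but no characterization. They constructed optimal numberings which admit no such translation, including one which is optimal for explanatory but not for vacillatory learning. That construction makes grammars hard to find for a family of languages of which each recursive learner learns only finitely many.

Such a numbering may owe its optimality to the weakness of the learners rather than to its own quality. To tell the two apart, one can give the learners an oracle, as in the study of degrees of inferability [7, 12]. Call a numbering *absolutely optimal* if it is optimal relative to every oracle. This definition asks for no uniformity: each oracle and each class may be served by a different machine, and that machine may use the oracle to search for grammars.

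The main result, Theorem 8, shows that uniformity follows nevertheless. Let $A$ and $B$ be numberings such that every set of $B$ occurs in $A$. For explanatory learning from text the following are equivalent.

- Relative to every oracle, every class learnable using $B$ is learnable using $A$.
- This holds relative to one particular oracle $G$, which depends on neither numbering.
- One procedure without oracle translates $B$-grammars into $A$-grammars in the limit, except for the grammars of finitely many languages.

The theorem also covers vacillatory learning, where the procedure has to find only an upper bound on a correct grammar. This characterizes absolute optimality for both criteria (Corollary 9). For explanatory learning, Theorem 10 determines exactly which finite classes of exceptions occur. Corollary 11 shows that exactly one implication holds between absolute optimality for finite, explanatory, vacillatory and behaviourally correct learning. Corollary 13 shows that learning power relative to $G$ determines a Friedberg numbering up to a limit-recursive permutation.

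The effectively optimal numberings for finite learning are just the acceptable ones [14], so one might expect finite learning to be the easiest case. Theorem 15 shows the opposite. Absolute optimality is $\Pi^1_1$-complete for finite learning and $\Pi^1_1$-hard for confident learning. Hence no arithmetical condition describes it for either criterion. This paper does not characterize unrelativized optimality, nor absolute optimality for behaviourally correct learning.

Besides [14], the closest earlier work is that of Case, Jain and Suraj [5]. They derived acceptability in the limit from full learning power together with an additional control structure, a form of projection. No control structure is assumed here. Kummer [16] and Ambos-Spies, Badaev and Goncharov [1] related the learnability of a single family to translations between its numberings. The main theorem has a model in computable structure theory, where categoricity relative to all oracles becomes uniform once finitely many constants are named. This goes back to Ash, Knight, Manasse and Slaman [2] and to Chisholm [6], and the general plan of extracting a uniform procedure from a failed diagonalization is theirs.

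The particular obstacle here is that the languages which are hard to translate may accumulate at a very complicated set. An oracle which permits learning many of them might reveal enough about this set to permit translating them as well. Proposition 7 overcomes this by using the errors of a machine to locate the set.

## 2 Preliminaries

Notation from recursion theory follows [18, 19]. $K$ is the halting problem, $X'$ is the jump of $X$, and $\Phi_i$ is the $i$-th oracle machine. Oracles may be sets or infinite sequences. A computation with a finite sequence as oracle converges only if it reads nothing beyond that sequence. The pairing function satisfies $\langle k,i\rangle\ge k$.

Sets are identified with their characteristic sequences. $Z[n]$ consists of the first $n$ entries of $Z$, and $\lambda$ is the empty string. The notation $\tau\preceq Z$ means that $\tau$ is a prefix of $Z$. Two strings are *incomparable* if neither is a prefix of the other.

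A *numbering* $A$ is a uniformly r.e. sequence $A_0,A_1,\ldots$ of subsets of $\mathbb N$. It is *universal* if it lists every r.e. set, and a *Friedberg numbering* if it lists every r.e. set exactly once. $W$ is a fixed acceptable numbering. Numberings are never relativized in this paper. For numberings $A$ and $B$, the relation $\tau\preceq B_e$ is $K$-recursive and the relation $A_a\ne B_e$ is $K$-r.e.

A *text* for $L$ is an infinite sequence over $\mathbb N\cup\{\#\}$ in which exactly the numbers in $L$ occur. The set of numbers in a finite sequence $\sigma$ is $\mathrm{content}(\sigma)$. An *$X$-learner* is a total $X$-recursive function from finite sequences to numbers. For finite learning it may also output "?".

**Definition 1 (see [4, 10, 14, 17]).** Let $M$ be a learner and $A$ a numbering. Using $A$, the learner $M$ learns $L$

- *explanatorily* if on every text for $L$ it converges to some $a$ with $A_a=L$;
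- *vacillatorily* if on every text for $L$ it converges to some $b$ such that $A_a=L$ for some $a\le b$;
- *finitely* if on every text for $L$ it outputs exactly one number $a$, possibly repeatedly, and $A_a=L$;
- *behaviourally correctly* if on every text for $L$ almost all of its outputs are $A$-indices of $L$.

The collections of classes which some $X$-learner learns using $A$ in the first three senses are $\mathrm{Ex}_A[X]$, $\mathrm{Vac}_A[X]$ and $\mathrm{Fin}_A[X]$. The collection $\mathrm{Conf}_A[X]$ is defined like $\mathrm{Ex}_A[X]$, but the learner must be *confident*, that is, converge on every text.

Vacillatory learning is stated here in the form with upper bounds which is used in [14]. Note that $\mathrm{Fin}_A[X]\subseteq\mathrm{Conf}_A[X]\subseteq\mathrm{Ex}_A[X]\subseteq\mathrm{Vac}_A[X]$.

**Remark 2 (Blum and Blum [3]).** A sequence $\sigma$ *stabilizes* $M$ on $L$ if $\mathrm{content}(\sigma)\subseteq L$ and $M(\sigma\rho)=M(\sigma)$ for all $\rho$ with $\mathrm{content}(\rho)\subseteq L$. If $M$ converges on every text for $L$, then such a $\sigma$ exists. With the help of $M$, the first such $\sigma$ in a fixed list of all sequences can be found in the limit from any text for $L$. Hence an explanatory or vacillatory $X$-learner for a class can be assumed to be *order independent*: for each $L$ in the class, it has the same limit on all texts for $L$.

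**Definition 3.** A universal numbering $A$ is *optimal relative to $X$* for a criterion if every class which some $X$-learner learns using $W$ is learnt by some $X$-learner using $A$. It is *absolutely optimal* if it is optimal relative to every $X$.

Optimality in the sense of [14] is the case $X=\emptyset$. *Effective optimality* requires in this case that a program for the new learner can be computed from a program for the old one.

**Remark 4.** The following standard facts are used.

(a) *Limit Lemma.* If $u$ is total and $X$-recursive, then $e\mapsto\lim_s u(e,s)$ is partial $X'$-recursive. Every partial $X'$-recursive function agrees on its domain with such a limit.

(b) *Jump inversion* (Friedberg [9]). If $Y\ge_T K$, then there is a set $G$ with $G'\equiv_T Y$.

(c) A class of $m$-tuples of sets is *$K$-closed* if its complement is the union of a $K$-r.e. family of basic open sets. If all members of a non-empty $K$-closed class have the same $j$-th component $Z$, then $Z\le_T K$. Indeed, given $x$, wait for a bit $b$ such that all tuples whose $j$-th component has value $b$ at $x$ are covered by the open sets enumerated so far. By compactness this happens, and then $Z(x)=1-b$.

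(d) From an index of a $K$-r.e. set $U$ of pairs one can compute a numbering whose set with index $\langle e,s\rangle$ is finite if $(e,s)\in U$ and equals $W_e$ otherwise. To see this, choose a recursive predicate which holds of $(e,s,t)$ for infinitely many $t$ iff $(e,s)\notin U$. Whenever it holds, copy the first $t$ steps of the enumeration of $W_e$.

## 3 Explanatory and Vacillatory Learning

The proofs use only one property of translation, namely that wrong answers can be enumerated with the oracle $K$. The next definition isolates it.

**Definition 5.** A *task* is a pair $(B,R)$, where $B$ is a numbering and $R\subseteq\mathbb N\times\mathbb N$ is $K$-r.e. A partial function $\psi$ *solves* $e$ if $\psi(e)$ is defined and $(e,\psi(e))\notin R$. The task is *easy* if there are a finite class $E$ and a partial $K$-recursive function which solves every $e$ with $B_e\notin E$. Otherwise it is *hard*.

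Every hard task is hard near some single set, which need not be r.e.

**Proposition 6.** *For every hard task $(B,R)$ there is a set $Z$ with the following property. For every $n$ and every partial $K$-recursive $\psi$, there is an $e$ such that $Z[n]\preceq B_e$, $B_e\ne Z$ and $\psi$ does not solve $e$.*

**Proof.** Call a binary string $\tau$ easy if there are a finite class $E$ and a partial $K$-recursive function which solves every $e$ with $\tau\preceq B_e$ and $B_e\notin E$. If $\tau0$ and $\tau1$ are easy, then so is $\tau$, because $K$ can decide which of the two functions to apply. The string $\lambda$ is not easy. Hence there is a set $Z$ none of whose prefixes is easy. Taking $E=\{Z\}$ gives the stated property. □

The next proposition is the main step. It provides one oracle which, for every hard task, lists a family of well separated languages and yet cannot solve the task on that family.

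**Proposition 7.** *There is an oracle $Y\ge_T K$ such that for every hard task $(B,R)$ there is a $Y$-recursive sequence $(\tau_0,e_0),(\tau_1,e_1),\ldots$ with the following properties:*

(a) *the binary strings $\tau_0,\tau_1,\ldots$ are pairwise incomparable;*

(b) *$\tau_r\preceq B_{e_r}$ for all $r$;*

(c) *no partial $Y$-recursive function solves all of $e_0,e_1,\ldots$.*

**Proof.** There are only countably many tasks. List the hard ones as $(B^j,R^j)$, $j\in\mathbb N$, and choose a set $Z_j$ for the $j$-th task by Proposition 6. Neither this list nor the construction has to be effective.

The oracle will be $Y=P\oplus K$, where $P=q_0q_1q_2\cdots$ is a sequence of triples $(j,\tau,e)$. Stage $m$ starts with a number $n_m$, where $n_0=0$, and defines the finite sequence $q_m$ and the number $n_{m+1}$.

An *$m$-block* is a finite sequence $q$ of triples such that, for each $j\le m$,

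- every triple $(j,\tau,e)$ in $q$ satisfies $Z_j[n_m]\preceq\tau\preceq B^j_e$;
- any two entries of $q$ with first component $j$ have incomparable strings.

Triples with $j>m$ are unrestricted. The definition mentions only finitely many numberings and finitely many bits of the sets $Z_j$. So the set of $m$-blocks is $K$-recursive. An $m$-block *misses* a tuple $V=(V_0,\ldots,V_m)$ of sets if it contains no triple $(j,\tau,e)$ with $j\le m$ and $\tau\preceq V_j$.

At stage $m$, the sequence $q_m$ will be an $m$-block which misses $(Z_0,\ldots,Z_m)$. The number $n_{m+1}$ is then chosen greater than $n_m$ and greater than the length of every string in $q_m$. These two rules ensure that

$$q_mq_{m+1}\cdots q_r\text{ is an $m$-block which misses }(Z_0,\ldots,Z_m)\text{, for all }r\ge m. \tag{1}$$

Only incomparability across stages has to be checked. Let $j\le m\le s<t$, let $(j,\tau,e)$ occur in $q_s$ and let $(j,\tau',e')$ occur in $q_t$. Then $\tau'$ extends $Z_j[n_t]$, whereas $\tau$ is shorter than $n_t$ and is not a prefix of $Z_j$. So $\tau$ and $\tau'$ are incomparable.

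*Stage $m=\langle k,i\rangle$.* The aim is to put into $q_m$ a triple $(k,\tau,e)$ such that $\Phi_i^Y$ does not solve $e$ in the $k$-th task. Note that $k\le m$. Let $p=q_0\cdots q_{m-1}$. Call an $m$-block $q$ *faulty* if it contains a triple $(k,\tau,e)$ such that $\Phi_i^{pq\oplus K}(e)$ converges to some $a$ with $(e,a)\in R^k$. The set of faulty blocks is $K$-r.e.

*Case 1: some faulty block misses $(Z_0,\ldots,Z_m)$.* Let $q_m$ be such a block. This achieves the aim.

*Case 2: no faulty block misses $(Z_0,\ldots,Z_m)$.* Let
$$Q=\{V: \text{no faulty block misses } V\}.$$
Whether a given block misses $V$ depends only on finitely many known bits of $V$, so $Q$ is $K$-closed. It is non-empty by the case assumption.

For $V\in Q$ let $J(V)=\{j\le m:V_j=Z_j\}$. Fix a $V\in Q$ for which $J=J(V)$ is minimal under inclusion. Fix $n\ge n_m$ such that $V_j[n]\ne Z_j[n]$ for all $j\le m$ outside $J$.

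Consider those $V^*\in Q$ which agree with $V$ on the first $n$ bits of every component. They form a non-empty $K$-closed class. Each of them satisfies $J(V^*)\subseteq J$, and hence $J(V^*)=J$ by minimality. By Remark 4(c),
$$Z_j\le_T K\quad\text{for every } j\in J. \tag{2}$$

Call an $m$-block *safe* if each of its triples $(j,\tau,e)$ with $j\le m$ satisfies

- $Z_j[n]\preceq\tau$, and
- if $j\in J$, then $\tau\not\preceq Z_j$.

By (2), the set of safe blocks is $K$-recursive. Every safe block misses $V$: for $j\in J$ this holds because $V_j=Z_j$, and for $j\notin J$ because $V_j[n]\ne Z_j[n]$. As $V\in Q$, no safe block is faulty.

Define a partial $K$-recursive function $\psi$ as follows. On input $e$, search for a safe block $q$ which contains a triple of the form $(k,\tau,e)$ and for which $\Phi_i^{pq\oplus K}(e)$ converges. Output the first value found. Since safe blocks are not faulty, $\psi$ solves every $e$ in its domain.

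By the choice of $Z_k$, there is an $e$ which $\psi$ does not solve and which satisfies $Z_k[n]\preceq B^k_e$ and $B^k_e\ne Z_k$. Thus $\psi(e)$ is undefined. Choose a prefix $\tau$ of $B^k_e$ which has length at least $n$ and is not a prefix of $Z_k$. Let $q_m$ consist of the single triple $(k,\tau,e)$.

As $n_{m+1}>n$, it follows from (1) that $q_m\cdots q_r$ will be safe for every $r\ge m$. If $\Phi_i^Y(e)$ converged, then it would converge with the oracle $pq_m\cdots q_r\oplus K$ for some $r$, and $\psi(e)$ would be defined. Hence $\Phi_i^Y(e)$ is undefined, and the aim is achieved.

*End of stage $m$.*

For the $k$-th task, list the pairs $(\tau,e)$ for which $(k,\tau,e)$ occurs in $q_kq_{k+1}\cdots$. This list is $Y$-recursive. It is infinite because every stage $\langle k,i\rangle$ contributes to it. Properties (a) and (b) follow from (1) with $m=k$. Stage $\langle k,i\rangle$ ensures that $\Phi_i^Y$ fails to solve some member of the list, which gives (c). □

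Let $A$ and $B$ be numberings. A partial function $\psi$ *Ex-translates* $e$ if $\psi(e)$ is defined and $A_{\psi(e)}=B_e$. It *Vac-translates* $e$ if $\psi(e)$ is defined and $A_a=B_e$ for some $a\le\psi(e)$.

**Theorem 8.** *There is a set $G$ with the following property. Let $I$ be $\mathrm{Ex}$ or $\mathrm{Vac}$, and let $A$ and $B$ be numberings such that every set of $B$ occurs in $A$. Then the following are equivalent.*

(a) *$I_B[X]\subseteq I_A[X]$ for every oracle $X$.*

(b) *$I_B[G]\subseteq I_A[G]$.*

(c) *There are a finite class $E$ and a partial $K$-recursive function which $I$-translates every $e$ with $B_e\notin E$.*

(d) *There are a finite class $E$ and an algorithm which turns each recursive learner $M$ into a recursive learner $N$ such that $N$ $I$-learns, using $A$, every $L\notin E$ which $M$ $I$-learns using $B$.*

**Proof.** Take $Y$ from Proposition 7 and, by Remark 4(b), a set $G$ with $G'\equiv_T Y$. Let $T_e$ be a text for $B_e$ which is recursive uniformly in $e$. Clearly (a) implies (b).

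*(b) implies (c).* Let
$$R=\begin{cases}\{(e,a):A_a\ne B_e\},&\text{if } I=\mathrm{Ex};\\ \{(e,b):\forall a\le b\,[A_a\ne B_e]\},&\text{if } I=\mathrm{Vac}.\end{cases}$$
The set $R$ is $K$-r.e. Suppose that (c) fails. Then the task $(B,R)$ is hard. Take the sequence $(\tau_r,e_r)$ from Proposition 7 and let $S=\{B_{e_r}:r\in\mathbb N\}$.

By the Limit Lemma, this sequence has a $G$-recursive approximation $(\tau_{r,s},e_{r,s})$. On an input $\sigma$ of length $s$, let $M$ output $e_{r,s}$ for the least $r\le s$ with $\tau_{r,s}\preceq\mathrm{content}(\sigma)$, and $0$ if there is no such $r$.

Consider a text for $B_{e_r}$. From some point on, the approximations to the first $r+1$ pairs are correct, and the data seen agree with $B_{e_r}$ below $\max\{|\tau_0|,\ldots,|\tau_r|\}$. Since the strings are incomparable, $M$ then outputs $e_r$. Thus $S\in\mathrm{Ex}_B[G]\subseteq I_B[G]$.

If a $G$-learner $N$ witnessed $S\in I_A[G]$, then $e\mapsto\lim_sN(T_e[s])$ would be a partial $Y$-recursive function solving every $e_r$. This is impossible, so (b) fails.

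*(c) implies (d).* Let $E$ and $\psi$ witness (c). One may assume that all members of $E$ occur in $B$, so they are r.e.

If $I=\mathrm{Ex}$, take a recursive approximation $u$ to $\psi$ and let $N(\sigma)=u(M(\sigma),|\sigma|)$.

If $I=\mathrm{Vac}$, define the partial $K$-recursive function
$$\chi(b,\tau)=\max\bigl(\{0\}\cup\{\psi(e):e\le b\text{ and }\tau\preceq B_e\}\bigr),$$
which is undefined if one of the required values of $\psi$ is undefined. It is defined whenever $\tau$ is a prefix of no member of $E$. A language $L\notin E$ has a shortest prefix $\tau$ of this kind. This prefix can be computed in the limit from any text for $L$, by comparing the data with enumerations of the members of $E$. Let $\tau_\sigma$ be the guess for it on input $\sigma$, let $u$ be a recursive approximation to $\chi$, and put $N(\sigma)=u(M(\sigma),\tau_\sigma,|\sigma|)$.

Suppose that $M$ converges on a text for $L\notin E$ to $b$, where $B_e=L$ for some $e\le b$. Then $N$ converges to $\chi(b,\tau)\ge\psi(e)$, which bounds an $A$-index of $L$.

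*(c) implies (a).* Let $M$ be an order independent $X$-learner witnessing $S\in I_B[X]$. The construction just given uses $M$ only as a subroutine. So it yields an $X$-learner $N$ for $S-E$ using $A$. Let $c$ bound the limits of $M$ on the finitely many members of $S\cap E$.

For $b\le c$ choose a number $t(b)$ as follows. If $I=\mathrm{Ex}$, it is an $A$-index of $B_b$. If $I=\mathrm{Vac}$, it bounds the least $A$-indices of $B_0,\ldots,B_b$. The $X$-learner which outputs $t(M(\sigma))$ if $M(\sigma)\le c$, and $N(\sigma)$ otherwise, witnesses $S\in I_A[X]$.

*(d) implies (c).* Apply the algorithm to the learner with constant output $e$, obtaining $N_e$. The function $e\mapsto\lim_sN_e(T_e[s])$ is partial $K$-recursive and $I$-translates every $e$ with $B_e\notin E$. □

## 4 Absolute and Effective Optimality

Taking $B=W$ in Theorem 8 gives the following characterization.

**Corollary 9.** *A universal numbering $A$ is*

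(a) *absolutely optimal for explanatory learning iff there are a finite class $E$ and a partial $K$-recursive $\psi$ such that, whenever $W_e\notin E$, $\psi(e)$ is an $A$-index of $W_e$;*

(b) *absolutely optimal for vacillatory learning iff there are a finite class $E$ and a partial $K$-recursive $\psi$ such that, whenever $W_e\notin E$, $\psi(e)$ is an upper bound on the least $A$-index of $W_e$.*

The exceptional class cannot be omitted. For explanatory learning, it measures precisely how far the numbering is from being effectively optimal.

**Theorem 10.** *Let $A$ be absolutely optimal for explanatory learning. Among the classes $E$ as in Corollary 9(a) there is a least one, $E(A)$. Its members are infinite r.e. sets, and it is empty iff $A$ is effectively optimal for explanatory learning. Every finite class of infinite r.e. sets equals $E(A)$ for some such $A$.*

**Proof.** Only classes of r.e. sets need to be considered. For such a finite class $E$, the condition $W_e\notin E$ is $K$-r.e. One can therefore restrict $\psi$ to these $e$, after which all of its values are correct. Running two such functions in parallel shows that the possible classes $E$ are closed under intersection. As they are finite, there is a least one.

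For finite $L$ the condition $W_e=L$ is $K$-recursive, so $L\notin E(A)$. The class $E(A)$ is empty iff there is a total $K$-recursive translation of $W$ into $A$. By [14, Theorem 6(b)], this is equivalent to effective optimality.

Now let $L_0,\ldots,L_{r-1}$ be distinct infinite r.e. sets, and let
$$U=\{(e,s):W_e[s]=L_j[s]\text{ for some }j<r\}.$$
Put $A_j=L_j$ for $j<r$. By Remark 4(d), let $A_{r+\langle e,s\rangle}$ be finite if $(e,s)\in U$ and equal to $W_e$ otherwise. If $W_e$ is none of the $L_j$, then $K$ finds an $s$ with $(e,s)\notin U$. So $A$ is universal and absolutely optimal, and $E(A)\subseteq\{L_0,\ldots,L_{r-1}\}$.

Suppose that $L_j\notin E(A)$, and let $\psi$ be a translation for $E(A)$. Choose a recursive $h$ such that $W_{h(x)}=L_j$ if $W_x$ is infinite and $W_{h(x)}$ is finite otherwise. Then $\psi\circ h$ is total. Since $j$ is the only $A$-index of $L_j$, the set $W_x$ is infinite iff $\psi(h(x))=j$. But $K$ cannot decide whether $W_x$ is infinite. Hence $E(A)=\{L_0,\ldots,L_{r-1}\}$. □

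Without oracles, none of the four main criteria passes optimality on to another [14]. Exactly one of these separations disappears for absolute optimality.

**Corollary 11.** *Absolute optimality for explanatory learning implies absolute optimality for vacillatory learning. No other implication holds between absolute optimality for two distinct criteria among finite, explanatory, vacillatory and behaviourally correct learning.*

**Proof.** The implication is immediate from Corollary 9. The other implications are refuted by the following numberings from [14].

- The numbering of Theorem 9 is optimal for finite learning and for none of the other three criteria.
- The numbering of Theorem 12 is optimal for behaviourally correct learning and for none of the other three.
- The numbering of Theorem 10 is effectively optimal for vacillatory learning and not optimal for explanatory learning.
- The numbering of Theorem 11 is effectively optimal for explanatory and vacillatory learning and optimal for neither of the other two.

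The optimality proofs for the first two use the given learner only as a subroutine, together with finitely many constants. They are therefore valid relative to every oracle. For the last two, effective optimality implies absolute optimality by Theorem 8 above. □

**Remark 12.** The oracle $G$ cannot be replaced by $\emptyset$. By [14, Theorem 13], some numbering is optimal for explanatory but not for vacillatory learning, and by Corollary 11 it is not absolutely optimal for explanatory learning. Nor can $G$ be replaced by $K$. The oracle $K'$ decides equality of r.e. sets, so relative to $K$ every universal numbering is optimal for explanatory learning.

Theorem 8 also applies to numberings which are far from optimal. Relative to $G$, no Friedberg numbering is strictly better than another, and each is essentially determined by the classes which can be learnt with it.

**Corollary 13.** *For Friedberg numberings $A$ and $B$ the following are equivalent:*

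(a) *$\mathrm{Ex}_B[G]\subseteq\mathrm{Ex}_A[G]$;*

(b) *the permutation $\pi$ with $A_{\pi(e)}=B_e$ is $K$-recursive;*

(c) *$\mathrm{Ex}_B[X]=\mathrm{Ex}_A[X]$ for every $X$.*

**Proof.** Finitely many languages have only finitely many $B$-indices. So (a) implies (b) by Theorem 8. If $\pi$ is $K$-recursive, then so is its inverse, and Theorem 8 gives (c). Clearly (c) implies (a). □

## 5 Finite and Confident Learning

The conditions in Corollary 9 are arithmetical in an index of the numbering. This section shows that no arithmetical condition can do the same for finite or confident learning.

A *tree* is a non-empty subset of $\mathbb N^*$ which is closed under prefixes. It is *well-founded* if it has no infinite path. For every $\Pi^1_1$ set there is a uniformly recursive sequence of trees such that the $n$-th tree is well-founded iff $n$ belongs to the set [18].

By the argument in Remark 12, an oracle $X$ with $K'\le_T X'$ can translate into every universal numbering in the limit. The paths used below must therefore be weak. The next proposition arranges this by a finite injury argument of a familiar type; compare the constructions of Jockusch and Soare [15] and Harrington [11].

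**Proposition 14.** *From an index of a recursive tree $\Gamma$ one can compute an index of a $K$-r.e. tree $\Gamma^*$ such that:*

(a) *if $\Gamma$ is well-founded, then so is $\Gamma^*$;*

(b) *otherwise $\Gamma^*$ has an infinite path $X$ with $K'\not\le_T X'$.*

**Proof.** Say that a string $\eta$ *decides* $i$ if $\Phi_i^\eta(i)$ converges, or if $\Phi_i^{\eta'}(i)$ diverges for all $\eta'\succeq\eta$. This relation is $K$-recursive, and every string has an extension deciding $i$.

The following $K$-recursive construction enumerates a set $C$. It assigns to nodes $\nu\in\Gamma$ a *value* $f(\nu)\in\mathbb N^*$ and a number called a *witness*. Let $\Gamma_s$ consist of the nodes of $\Gamma$ whose length and entries are below $s$.

*Stage $s\ge1$.*

1. In order of length, treat each $\nu\in\Gamma_s$ which has no value. Give it a witness never used before and a value deciding $|\nu|$. If $\nu=\mu k$, choose the value to extend $f(\mu)k$.
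2. A node $\nu\in\Gamma_s$ *requires attention* if its witness $x$ is not yet in $C$ and there is a $\nu'\succeq\nu$ in $\Gamma_s$ such that $\Phi_{|\nu|}^{f(\nu')\oplus K}(x)$ outputs $0$ within $s$ steps. If there is such a node, the one with the least code *acts*: put $x$ into $C$, replace $f(\nu)$ by $f(\nu')$, and remove the values and witnesses of all proper extensions of $\nu$.

*End of stage $s$.*

Let $\Gamma^*$ consist of the prefixes of all strings which are ever a value. Whenever both values exist, $f(\mu k)$ extends $f(\mu)k$. A node acts at most once for each of its witnesses, and it loses a witness only when a proper prefix of it acts. By induction on length, every node $\nu$ acts only finitely often and has a final witness and a final value $F(\nu)$. This value decides $|\nu|$.

(a) Let $X$ be an infinite path of $\Gamma^*$. Call $\nu\in\Gamma$ *good* if arbitrarily long prefixes of $X$ are prefixes of values taken at some time by nodes extending $\nu$. The root is good.

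Let $\nu$ be good. Only finitely many values are assigned up to the moment when $\nu$ receives its value for the last time. Every value assigned later to an extension of $\nu$ belongs to an extension of some child $\nu k$, and then extends $F(\nu)k$. Such a value can share more than $|F(\nu)|$ initial entries with $X$ only if $k=X(|F(\nu)|)$. So this child of $\nu$ is good. It follows that $\Gamma$ has an infinite path.

(b) Let $Z$ be an infinite path of $\Gamma$. Then $X=\bigcup_nF(Z[n])$ is an infinite path of $\Gamma^*$. Every $i$ is decided by a prefix of $X$, so $X'\le_T X\oplus K$.

Fix $i$, let $\nu=Z[i]$ and let $x$ be the final witness of $\nu$. If $x\in C$, then $\nu$ acted with this witness, so $\Phi_i^{X\oplus K}(x)=0$. If $x\notin C$, then $\Phi_i^{X\oplus K}(x)$ does not converge to $0$; otherwise $\nu$ would require attention at almost every stage and would eventually act. Thus $C\not\le_T X\oplus K$. As $C\le_T K'$, it follows that $K'\not\le_T X'$. □

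The numbering in the next proof uses thresholds in the manner of [14, Theorem 12]. The finiteness argument extends that of [14, Proposition 7].

**Theorem 15.** *The set of indices of numberings which are absolutely optimal for finite learning is $\Pi^1_1$-complete. The corresponding set for confident learning is $\Pi^1_1$-hard.*

**Proof.** For hardness, it suffices to compute from a recursive tree $\Gamma$ a universal numbering $A$ which is absolutely optimal for both criteria if $\Gamma$ is well-founded, and for neither otherwise. Let $\Gamma^*$ be as in Proposition 14.

For a finite or infinite sequence $\eta$ and $i<|\eta|$, let
$$m_i(\eta)=2\bigl(\eta(0)+\cdots+\eta(i)+i\bigr).$$
These are strictly increasing even numbers. A set $L$ *follows* a string $\eta$ if the $|\eta|$ least non-elements of $L$ are the numbers $m_i(\eta)$ with $i<|\eta|$. A set follows at most one string of each length, and it follows all prefixes of any string which it follows. Whether $W_e$ follows $\eta$ is $K$-recursive.

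Fix a $K$-recursive enumeration of $K'$. Let $g(n)$ be the least stage by which all elements of $K'$ below $n$ have appeared. The function $g$ is non-decreasing, and the relation $s<g(n)$ is $K$-r.e. Any upper bound on $g$ computes $K'$ with the help of $K$. The set
$$U=\{(e,s):\exists\eta\in\Gamma^*\,[\,|\eta|\le e,\ W_e\text{ follows }\eta\text{ and }s<g(|\eta|)\,]\}$$
is $K$-r.e. By Remark 4(d), let $A_{\langle e,s\rangle}$ be finite if $(e,s)\in U$ and equal to $W_e$ otherwise. Since $(e,g(e))\notin U$, the numbering $A$ is universal.

*Suppose that $\Gamma$ is well-founded.* Let $X$ be any oracle and let $M$ witness $S\in\mathrm{Conf}_W[X]$. Let $\Delta$ be the set of nodes of $\Gamma^*$ which some member of $S$ follows. It is closed under prefixes.

Fix $\eta\in\Delta$ and let $H=\mathbb N-\{m_i(\eta):i<|\eta|\}$. Since $M$ is confident, some $\sigma$ stabilizes $M$ on $H$. Suppose that $L\in S$ follows $\eta k$, where $2k$ exceeds all numbers in $\sigma$. Then $\mathrm{content}(\sigma)\subseteq L\subseteq H$. Hence $M$ converges to $M(\sigma)$ on some text for $L$, and $L=W_{M(\sigma)}$. This one set follows at most one child of $\eta$. So $\eta$ has only finitely many children in $\Delta$.

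As $\Gamma^*$ is well-founded, König's Lemma shows that $\Delta$ is finite. Let $d$ bound the lengths of its nodes. Then $A_{\langle e,g(d)\rangle}=W_e$ whenever $W_e\in S$. Replacing each conjecture $e$ by $\langle e,g(d)\rangle$ therefore turns a confident or finite $X$-learner for $S$ using $W$ into one using $A$. Since $\mathrm{Fin}_W[X]\subseteq\mathrm{Conf}_W[X]$, the numbering $A$ is absolutely optimal for both criteria.

*Suppose that $\Gamma$ is not well-founded.* Take an infinite path $X$ of $\Gamma^*$ with $K'\not\le_T X'$, and write $m_i=m_i(X)$. Let
$$L_n=\{x:x\text{ is odd or }x\le m_n\}-\{m_0,\ldots,m_{n-1}\}.$$
Each $L_n$ is infinite and follows $X[n]$, and a $W$-index for it can be computed from $n$ using $X$. Moreover, $m_j\in L_n$ iff $j=n$. So an $X$-learner can wait for some $m_n$ to appear and then conjecture $L_n$. Thus $S=\{L_n:n\in\mathbb N\}$ belongs to $\mathrm{Fin}_W[X]$.

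Assume that $S\in\mathrm{Ex}_A[X]$. Running the learner on texts for the sets $L_n$ gives an $X'$-recursive sequence of pairs $(e_n,s_n)$ with $A_{\langle e_n,s_n\rangle}=L_n$. Since $L_n$ is infinite, $(e_n,s_n)\notin U$ and $W_{e_n}=L_n$. In particular, the $e_n$ are distinct.

Given $d$, the oracle $X'$ can therefore find an $n\ge d$ with $e_n\ge d$. The set $W_{e_n}$ follows $X[d]\in\Gamma^*$, so $s_n\ge g(d)$. Thus $X'$ computes an upper bound on $g$, and $K'\le_T X'$, a contradiction. Hence $A$ is optimal relative to $X$ for neither criterion.

*It remains to give the upper bound for finite learning.* Let $A$ be any numbering and let $V$ be a set of pairs $(D,a)$ with $D$ finite. Say that $V$ *describes $L$ in $A$* if some $(D,a)\in V$ has $D\subseteq L$, and every such pair has $A_a=L$.

A class belongs to $\mathrm{Fin}_A[X]$ iff some $X$-r.e. $V$ describes all its members in $A$. Indeed, a finite learner $M$ yields the set of pairs $(\mathrm{content}(\sigma),M(\sigma))$ with $M(\sigma)\ne\,?$. Conversely, a learner can enumerate $V$ until it finds a pair whose first component is contained in the data.

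So a universal numbering $A$ is absolutely optimal for finite learning iff the following holds for every $X$: for each $X$-r.e. $V$ there is an $X$-r.e. $V^*$ which describes in $A$ every $W_e$ that $V$ describes in $W$. This condition is arithmetical in $X$ and an index of $A$, and universality is arithmetical. The property is therefore $\Pi^1_1$. □

## 6 Open Problems

Proposition 7 depends on the fact that an incorrect final conjecture can be detected with the oracle $K$. A behaviourally correct learner fails only by making infinitely many errors, so the argument does not apply to it.

**Open Problem 16.** *Is absolute optimality for behaviourally correct learning an arithmetical property?*

The oracle $G$ is obtained by a non-effective construction, and by Remark 12 it is neither recursive nor Turing equivalent to $K$.

**Open Problem 17.** *Can the oracle $G$ in Theorem 8 be chosen recursive in $K$, or even r.e.?*

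## 7 Conclusion

For explanatory and vacillatory learning from text, a hypothesis space which is as good as another relative to every oracle is so for one reason only. There is a limiting translation from the other space, of grammars or of upper bounds respectively, which works outside finitely many languages. For these two criteria, any larger gap between optimality and effective optimality is thus due to limitations of the learners, and a single oracle exposes it in all numberings at once. For finite and confident learning, the criterion itself restricts the shape of the learnable classes, whatever the oracle. These restrictions are rich enough to encode the well-foundedness of recursive trees.
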